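\documentclass[10pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}

\newcommand{\cA}{\mathcal A}\newcommand{\cB}{\mathcal B}\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}\newcommand{\cF}{\mathcal F}\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}\newcommand{\cP}{\mathcal P}\newcommand{\cQ}{\mathcal Q}
\newcommand{\cT}{\mathcal T}\newcommand{\cX}{\mathcal X}\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\hT}{\widehat{\mathcal T}}\newcommand{\hU}{\widehat U}
\newcommand{\tH}{\widetilde H}\newcommand{\eps}{\varepsilon}
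\newcommand{\E}{\mathbb E}\newcommand{\Prob}{\mathbb P}\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathrm F}\newcommand{\PT}{\mathcal P_{\mathbb T}}
\DeclareMathOperator{\Mat}{Mat}\DeclareMathOperator{\vect}{vec}

\title{A Short Proof of Asymptotic Normality for Low-Rank Tensor Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xu, Chen and Han gave Berry--Esseen bounds for linear functionals of a low-Tucker-rank tensor estimated by two power iterations and a projection, in tensor regression and in tensor PCA. We derive both of their Main Theorems from one short argument. Each estimated subspace is written as a graph over the true one. Two exact equations, one for the graph and one for the core tensor, then replace the infinite series for spectral projectors and the case analysis built on it. The resulting bounds are stronger: they need no assumption on the condition number, and the term responsible for the incoherence condition cancels. In regression, the original proof assumes a lower bound on the initial error radius which the original statement omits. We recover the stated bound under a weaker lower bound, and show by an example that one is necessary.
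\end{abstract}

\section{Introduction}

Low-rank tensors are a standard model for multiway data in imaging, genomics and recommendation. The quantity of interest is often a linear functional $\langle\cT,\cA\rangle$ of the signal $\cT\in\R^{p_1\times p_2\times p_3}$. Depending on the loading tensor $\cA$, it may be one entry, a total over a group of entries, or the predicted response at a new image. A confidence interval for it requires a normal approximation.

Xu, Chen and Han \cite{XCH} provide such approximations for loading tensors of any Tucker rank. Two of their results are titled Main Theorem: Theorem~3.1, on tensor regression without sample splitting, and Theorem~4.1, on tensor PCA. The proofs expand three spectral projectors in power series, multiply the expansions, and bound the resulting families of terms separately. This leads to the following question.
\begin{itemize}
\item \textbf{Can these bounds, with their full dependence on dimension and rank, be proved without expanding any spectral projector?}
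\end{itemize}

\subsection{Main results}

We answer this affirmatively. Our Theorems~\ref{thm:reg} and~\ref{thm:pca} concern the same estimators as \cite{XCH}, and Corollaries~\ref{cor:reg} and~\ref{cor:pca} deduce the two Main Theorems from them. Table~\ref{tab} compares the arguments.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l|l}
\hline
 & \textbf{Xu, Chen and Han} & \textbf{This paper}\\ \hline
Subspace update & infinite series & the equation \eqref{eq:riccati}\\
Final projection & product of three series & the equation \eqref{eq:normal}\\
Debiasing error & followed through each term & one norm bound\\
Regression and PCA & parallel proofs & one proposition\\
Condition number & restricted & unrestricted\\
Error term $\Omega_3$ & present & absent\\ \hline
\end{tabular}
\caption{The two proofs.}\label{tab}
\end{table}

\paragraph*{Methodological Innovations} In graph coordinates the estimator is a polynomial in its core and three slope matrices. Every second-order term in these four objects is a product of two \emph{orthogonal} blocks of the noise. It is therefore centered, and one Hanson--Wright bound covers all such terms. Apart from linear algebra, we use only the Berry--Esseen theorem and general concentration inequalities for independent variables. No lemma of \cite{XCH} and no convergence theorem for power iteration is used.

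\subsection{Related work}

The series used in \cite{XCH} is due to Xia \cite{Xia}. It underlies the inference results of Xia and Yuan \cite{XY} for matrix completion, of Ma and Xia \cite{MX} for tensor completion, and of Xia, Zhang and Zhou \cite{XZZ}, who analyzed two power iterations from a warm start. Agterberg and Zhang \cite{AZ} treat entrywise inference under heteroskedastic noise. More recently, Ke, Song, Zhao and Wang \cite{KSZW} proposed a different, covariance-weighted estimator for correlated designs. Zhong and Ling \cite{ZL} give deterministic expansions of minimizers on matrix manifolds with a second-order remainder. Here we need a third-order remainder, for an iterate which is not a minimizer.

Several of our tools are known. Graph coordinates and the Riccati equation for an invariant subspace are classical; see Stewart \cite{Ste}, and \cite{VCR} for expansions of the truncated SVD. Blockwise noise decompositions and low-rank restricted norms appear in the analysis of orthogonal iteration in \cite{ZX,LRYZ}. The first step of Lemma~\ref{lem:update} is a projection error bound of the kind in \cite{LHZ}. Lemma~\ref{lem:net} is the usual covering argument; see \cite{RSS}. The tangent space is described in \cite{KL}, and the pairing of tangent with normal directions at second order is familiar from the Weingarten map \cite{HS}. Our contribution is to combine these tools into a short proof with the required rates.

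\subsection{Organization}

Section~\ref{sec:not} fixes notation. Sections~\ref{sec:reg} and~\ref{sec:pca} state the results for regression and PCA, and Section~\ref{sec:dis} discusses their scope. The Supplementary Material contains the complete proofs and the example.

\section{Notation}\label{sec:not}

Calligraphic letters denote tensors, and $F_j=\Mat_j(\cF)$ is the mode-$j$ matricization. Mode indices are taken modulo $3$, and
$\Mat_j(\cF\times_1M_1\times_2M_2\times_3M_3)=M_jF_j(M_{j+2}\otimes M_{j+1})^\top$.
We write $\|\cdot\|$, $\|\cdot\|_\F$ and $\|\cdot\|_{\ell_\infty}$ for the spectral, Frobenius and largest-entry norms. The projector onto the column space of $U$ is $\cP_U$, and $U_\perp$ is an orthonormal basis of the complement.

The signal is $\cT=\cG\times_1U_1\times_2U_2\times_3U_3$, of Tucker rank $(r_1,r_2,r_3)$, where each $U_j$ has orthonormal columns. The fixed loading tensor $\cA$ has arbitrary Tucker rank $(R_1,R_2,R_3)$. Put
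\[
p=\max_jp_j,\quad r=\max_jr_j,\quad R=\max_jR_j,\quad \lambda=\min_j\sigma_{r_j}(G_j),\quad L=\log p,\quad m=\min\{RL,p\}.
\]
As in \cite{XCH}, we assume $r^2\lesssim p$ throughout. Factor $G_j=\Sigma_jW_j^\top$ with $\Sigma_j=(G_jG_j^\top)^{1/2}$, so that $W_j^\top W_j=I$ and $\|\Sigma_j^{-1}\|\le1/\lambda$. Let $\overline W_j=(U_{j+2}\otimes U_{j+1})W_j$. The projection of $\cA$ onto the tangent space at $\cT$ is the orthogonal sum
\[
\PT\cA=\cA\times_1\cP_{U_1}\times_2\cP_{U_2}\times_3\cP_{U_3}+\sum_{j=1}^3\Mat_j^{-1}\big(\cP_{U_{j\perp}}A_j\cP_{\overline W_j}\big).
\]
Set $s_\cA=\|\PT\cA\|_\F$, assumed positive, and $a=\sum_j\|\cA\times_jU_j^\top\|_\F$.

Each model has a noise level $\tau$, in terms of which we define
\begin{gather*}
\eta=\tau\sqrt p,\qquad \zeta=\tau\sqrt{pr},\qquad \eps=\eta/\lambda,\\
\Omega_\perp=\frac{\tau^2a}{\lambda}\big(r^{3/2}L+\eps^2rm\big)+\frac{\tau^3\|\cA\|_\F}{\lambda^2}\big(rL+\eps^2rm\big)^{3/2},\\
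d(\hT)=\sup_{x\in\R}\Big|\Prob\Big(\frac{\langle\hT-\cT,\cA\rangle}{\tau s_\cA}\le x\Big)-\Phi(x)\Big|.
\end{gather*}
Fix any $c>0$. ``With high probability'' (w.h.p.) means with probability $1-O(p^{-c})$. Implied constants depend only on $c$, on the constants in the assumptions and, in regression, on the fixed ratio $\sigma_\xi/\sigma$.

\section{Inference for Tensor Regression}\label{sec:reg}

\subsection{Problem Setting}

We observe $y_i=\langle\cT,\cX_i\rangle+\xi_i$ and $\cX_i$ for $i=1,\dots,n$. The noise level is $\tau=\sigma_\xi/(\sigma\sqrt n)$.

\begin{assumption}[Design and noise]\label{as:design}
The entries of the $\cX_i$ are i.i.d.\ and centered, with variance $\sigma^2$ and $\psi_2$-norm at most $C_0\sigma$. The $\xi_i$ are i.i.d., centered and independent of the design, with variance $\sigma_\xi^2$ and $\psi_2$-norm at most $C_0\sigma_\xi$.
\end{assumption}

Taking $\sigma^2$ and $\sigma_\xi^2$ to be the variances is the normalization used in Step~3.1 of \cite[Appendix B]{XCH}.

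\subsection{Debiased Estimator of Linear Functionals}

\subsubsection*{Step 1: Initialization}
Take estimates $\hT^{\rm init}$ and $\hU_j^{(0)}\in\R^{p_j\times r_j}$. They may depend on the data in any way.

\begin{assumption}[Initial estimates]\label{as:init}
The tensor $\hT^{\rm init}$ has Tucker rank $(r_1,r_2,r_3)$. For a deterministic $\Delta\ge0$ and a constant $c_0$, the failure events are
\[
\cE_\Delta=\{\|\hT^{\rm init}-\cT\|_\F>\Delta\},\qquad
\cE_U^{\rm reg}=\{\max\nolimits_j\|\cP_{\hU_j^{(0)}}-\cP_{U_j}\|>c_0\eta\}.
\]
\end{assumption}

\subsubsection*{Step 2: Debiasing}
Form $\cY=\hT^{\rm init}+(n\sigma^2)^{-1}\sum_i(y_i-\langle\hT^{\rm init},\cX_i\rangle)\cX_i$.

\subsubsection*{Step 3: Two-step Power Iteration}
For $k=1,2$ and each $j$, let $\hU_j^{(k)}$ consist of the top $r_j$ left singular vectors of $Y_j(\hU_{j+2}^{(k-1)}\otimes\hU_{j+1}^{(k-1)})$.

\subsubsection*{Step 4: Projection}
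Return $\hT=\cY\times_1\cP_{\hU_1^{(2)}}\times_2\cP_{\hU_2^{(2)}}\times_3\cP_{\hU_3^{(2)}}$.

\subsection{Asymptotic Normality of Estimated Linear Functionals}

\begin{theorem}[Asymptotic normality in tensor regression]\label{thm:reg}
Let Assumptions~\ref{as:design} and~\ref{as:init} hold. Suppose that $\lambda\ge c_1$ for a constant $c_1>0$, and that $n\ge Cpr$ for a large enough constant $C$. Then, for every $\Delta\ge0$,
\[
d(\hT)\lesssim\frac1{\sqrt n}+\eps\sqrt L+\Big(\Delta+\frac{\tau^2p}{\lambda}\Big)\sqrt{pr}+\frac{\Omega_\perp}{\tau s_\cA}+p^{-c}+\Prob(\cE_U^{\rm reg})+\Prob(\cE_\Delta).
\]
\end{theorem}

Theorem~3.1 of \cite{XCH} is stated with four sums $\Omega_1,\dots,\Omega_4$ of nonnegative terms. Keeping only some terms of $\Omega_1$, $\Omega_2$ and $\Omega_4$, and bounding $s_\cA$ by the sum of the norms of the four components of $\PT\cA$, one has $\Omega_1+\dots+\Omega_4\ge\Omega^{\rm reg}$, where
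\[
\Omega^{\rm reg}=\tau s_\cA\big(\eps\sqrt{rL}+\Delta\sqrt{pr}\big)+\frac{\tau^2a}{\lambda}\big(r^{3/2}L+\Delta\sqrt{pRrL}\big)+\frac{\tau^3\|\cA\|_\F}{\lambda^2}\big((rL)^{3/2}+\Delta\sqrt{pr}\,RL\big).
\]

\begin{corollary}[Theorem 3.1 of \cite{XCH}]\label{cor:reg}
In Theorem~\ref{thm:reg}, suppose that $\Delta\ge\tau\sqrt p$, or only that $\Delta\gtrsim\sqrt r\,\tau^2p/\lambda$. Then
\[
d(\hT)\lesssim n^{-1/2}+\Omega^{\rm reg}/(\tau s_\cA)+p^{-c}+\Prob(\cE_U^{\rm reg})+\Prob(\cE_\Delta).
\]
\end{corollary}

\begin{proof}
We have $\eps\lesssim\eta\lesssim r^{-1/2}$ and $\tau^2p/\lambda=\eps\eta$. So the first condition implies the second, which gives $\tau^2p/\lambda\lesssim\Delta$ and $\sqrt r\eps^2\lesssim\Delta$. Since $m\le\sqrt{pRL}$ and $m^{3/2}\le\sqrt p\,RL$, it follows that $\eps^2rm\lesssim\Delta\sqrt{pRrL}$ and $(\eps^2rm)^{3/2}\lesssim\eps^2rm^{3/2}\lesssim\Delta\sqrt{pr}\,RL$.
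\end{proof}

\begin{remark}[The lower bound on $\Delta$]
The condition $\Delta\ge(\sigma_\xi/\sigma)\sqrt{p/n}=\tau\sqrt p$ is a standing assumption of the original proof \cite[Appendix D]{XCH}, although the original statement does not repeat it. It cannot simply be dropped. In Appendix~\ref{app:ex}, $r=1$ and the stated bound fails whenever $\Delta=o(\tau^2p/\lambda)$.
\end{remark}

\section{Inference for Tensor PCA}\label{sec:pca}

\subsection{Problem Setting}

We observe $\cY=\cT+\cZ$. The noise level is $\tau=\sigma$.

\begin{assumption}[Noise]\label{as:pca}
The entries of $\cZ$ are i.i.d.\ and centered, with variance $\sigma^2$ and $\psi_2$-norm at most $C_0\sigma$.
\end{assumption}

\subsection{Estimation of Linear Functionals}

The estimator $\hT$ is obtained by applying Steps~3 and~4 to $\cY$. The initial subspaces may again depend on the data, and their failure event is
$\cE_U^{\rm PCA}=\{\max_j\|\cP_{\hU_j^{(0)}}-\cP_{U_j}\|>c_0\eps\}$.

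\subsection{Asymptotic Normality of Estimated Linear Functionals}

\begin{theorem}[Asymptotic normality in tensor PCA]\label{thm:pca}
Let Assumption~\ref{as:pca} hold, and put $\Psi=\E|\cZ_{111}|^3\,\|\PT\cA\|_{\ell_\infty}/(\sigma^3s_\cA)$. Then
\[
d(\hT)\lesssim\Psi+\eps\sqrt L+\eps^2\sqrt{pr}+\frac{\Omega_\perp}{\tau s_\cA}+p^{-c}+\Prob(\cE_U^{\rm PCA}).
\]
\end{theorem}

Our $\Psi$ is at most the one in \cite{XCH}, which adds the $\ell_\infty$-norms of the four components of $\PT\cA$. (The first component is abbreviated there as $\cA\times_1U_1\times_2U_2\times_3U_3$; see Step~3.2 of \cite[Appendix G]{XCH}.) The error terms of Theorem~4.1 of \cite{XCH} satisfy $\Omega_1+\Omega_2+\Omega_3\ge\Omega_1+\Omega_2\ge\Omega^{\rm PCA}$, where
\[
\Omega^{\rm PCA}=\tau s_\cA\big(\eps\sqrt{rL}+\eps^2\sqrt{pr}\big)+\frac{\tau^2a}{\lambda}\big(r^{3/2}L+\eps\sqrt r\,RL\big)+\frac{\tau^3\|\cA\|_\F}{\lambda^2}\big(r^2L^{3/2}+\eps\sqrt r\,(RL)^{3/2}\big).
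\]

\begin{corollary}[Theorem 4.1 of \cite{XCH}]\label{cor:pca}
Under Assumption~\ref{as:pca},
\[
d(\hT)\lesssim\Psi+\Omega^{\rm PCA}/(\tau s_\cA)+p^{-c}+\Prob(\cE_U^{\rm PCA}).
\]
\end{corollary}

\begin{proof}
If $\eps\sqrt r>1$, then $\eps^2\sqrt{pr}>1$ and the bound is trivial. Otherwise $\eps^2rm\le\eps\sqrt r\,RL$ and $(\eps^2rm)^{3/2}\le\eps\sqrt r\,(RL)^{3/2}$.
\end{proof}

\begin{remark}[Incoherence]
The term $\Omega_3$ of \cite{XCH} contains $\sum_j\|\cP_{U_j}A_j\cP_{\overline W_j}\|_\F\,\tau^2p\sqrt r/\lambda$, and the incoherence condition there serves to control it. Two contributions of this size arise, one from projecting the noise and one from projecting the signal. They cancel in \eqref{eq:cancel}. For bounded $r$ and $R$, asymptotic normality therefore holds as soon as $\lambda/\sigma\gg p^{3/4}$, $\Psi+\Prob(\cE_U^{\rm PCA})\to0$ and $s_\cA\gg a\sigma L/\lambda+\|\cA\|_\F\,\sigma^2L^{3/2}/\lambda^2$.
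\end{remark}

\section{Discussion}\label{sec:dis}

The perturbation part of the proof is deterministic, and the noise distribution enters the remainder only through Appendix~\ref{app:conc}. The second-order terms are centered because the noise entries have equal variances, so heteroskedastic noise may leave a bias. We have not reproved the other results of \cite{XCH}, which concern sample splitting, plug-in variance estimates and minimax lower bounds.

\newpage
\appendix
\begin{center}{\Large Supplementary Material}\end{center}

Appendix~\ref{app:sketch} states the proposition behind both theorems and introduces the coordinates. Appendix~\ref{app:main} proves the proposition and the theorems from two deterministic lemmas (Appendix~\ref{app:det}) and two concentration lemmas (Appendix~\ref{app:conc}). Because of the term $p^{-c}$, we may assume $L\ge2$.

\section{Proof Sketch of Main Theorems}\label{app:sketch}

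For a tensor $\cF$ and a matrix $F$, define the restricted norms
\[
\|\cF\|_{[r]}=\sup\|\cF\times_1V_1^\top\times_2V_2^\top\times_3V_3^\top\|_\F,\qquad \|F\|_{[r]}=\sup\|V^\top F\|_\F,
\]
where the suprema run over matrices with at most $r$ columns and spectral norm at most $1$.

\begin{proposition}\label{prop}
Let $\cZ$ have i.i.d.\ centered entries with $\psi_2$-norm $\lesssim\tau$. Let $h$ and $\nu\ge0$ be deterministic, with
\[
\eps\le h\le c_*r^{-1/2},\qquad \rho:=\eps h\zeta+\nu\le\tau,
\]
where $c_*$ is a small enough constant. The following holds w.h.p., simultaneously for all $\cZ'$ with $\|\cZ'\|_{[r]}\le\nu$ and all initial subspaces with $\max_j\|\cP_{\hU_j^{(0)}}-\cP_{U_j}\|\le h$. The output of Steps~3 and~4 on $\cY=\cT+\cZ+\cZ'$ satisfies
\[
\big|\langle\hT-\cT,\cA\rangle-\langle\cZ,\PT\cA\rangle\big|\lesssim(\tau\eps\sqrt L+\rho)\,s_\cA+\Omega_\perp .
\]
\end{proposition}

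\paragraph*{Blocks} For $S\subseteq\{1,2,3\}$, let $\cF^S=\cF\times_{j\in S}U_{j\perp}^\top\times_{j\notin S}U_j^\top$ and $F_k^S=\Mat_k(\cF^S)$. We abbreviate the superscripts $\emptyset,\{j\},\{j,k\}$ to $0,j,jk$. The only nonzero block of $\cT$ is $\cT^0=\cG$. With $N_j=Z_j^jW_j$,
\[
s_\cA^2=\|\cA^0\|_\F^2+\sum_j\|A_j^jW_j\|_\F^2,\qquad
\langle\cZ,\PT\cA\rangle=\langle\cZ^0,\cA^0\rangle+\sum_j\langle N_j,A_j^jW_j\rangle .
\]

\paragraph*{Slopes} Let $P$ be an orthogonal projector of rank $r_j$, and suppose that $t=\|P-\cP_{U_j}\|=\|(I-P)U_j\|\le1/2$. Its range is then the column space of $U_j+U_{j\perp}H$ for a unique matrix $H$, its \emph{slope}, and $\|H\|=t/\sqrt{1-t^2}\le2t$.

\paragraph*{The expansion} Put $H_j^*=N_j\Sigma_j^{-1}$ and $D_j^*=Z_j^j(I-W_jW_j^\top)$. For a triple $H=(H_1,H_2,H_3)$, put
$\Lambda_j(H)=\sum_{k\ne j}\Mat_j(\cZ^{jk}\times_kH_k^\top)$.
To first order, the estimated slopes are $H_j^*$ and the estimated core is $\cG+\cZ^0$. The second-order terms are
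\begin{equation}\label{eq:Q}
Q_j=\Lambda_j(H^*)W_j+D_j^*(Z_j^0)^\top\Sigma_j^{-1}-H_j^*Z_j^0W_j,\qquad
\cQ_0=\sum_j\Mat_j^{-1}\big(H_j^{*\top}D_j^*\big).
\end{equation}
Let $H_j$ be the slope of $\hU_j^{(2)}$, and set $E_j=H_j-H_j^*$ and $\cK=\hT^0-\cG$. Since $\hT$ lies in the tensor product of the three estimated subspaces, $\hT^S=(\cG+\cK)\times_{j\in S}H_j$. This gives the exact identity
\begin{equation}\label{eq:dec}
\begin{split}
\langle\hT-\cT,\cA\rangle-\langle\cZ,\PT\cA\rangle
={}&\underbrace{\langle\cK-\cZ^0,\cA^0\rangle+\sum\nolimits_j\langle E_j\Sigma_j,A_j^jW_j\rangle}_{\text{Step 1}}\\
&+\underbrace{\sum\nolimits_j\langle H_jK_j,A_j^j\rangle+\sum\nolimits_{|S|\ge2}\langle(\cG+\cK)\times_{j\in S}H_j,\cA^S\rangle}_{\text{Step 2}} .
\end{split}
\end{equation}
Steps~1 and~2 below bound these two groups. Step~3 applies the Berry--Esseen theorem in each model.

\section{Proof of Theorems~\ref{thm:reg} and~\ref{thm:pca}}\label{app:main}

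We first prove Proposition~\ref{prop}. We intersect a bounded number of high-probability events, each depending on $\cZ$ alone. The symbol $O_\F(x)$ denotes an array of Frobenius norm $\lesssim x$. By Lemma~\ref{lem:net}, w.h.p.
\begin{equation}\label{eq:good}
\max_j\|Z_j(U_{j+2}\otimes U_{j+1})\|\lesssim\eta,\qquad\|\cZ\|_{[r]}\lesssim\zeta .
\end{equation}
The initial slopes have norm at most $2h$. Lemma~\ref{lem:update} with $t=2h$ shows that the first iterates have slopes $H_j^{(1)}$ of norm at most $C\eps$. We apply it again with $t=C\eps$, and then apply Lemma~\ref{lem:core}. Writing $E_j^{(1)}=H_j^{(1)}-H_j^*$, we obtain
\begin{gather}
\|E_j^{(1)}\|_\F\lesssim(h\zeta+\nu)/\lambda\le\rho/\eta,\qquad \|E_j\Sigma_j\|_\F\lesssim\eps\zeta+\nu,\qquad\|\cK\|_\F\lesssim\zeta\le\lambda,\label{eq:first}\\
E_j\Sigma_j=Q_j+\Lambda_j(E^{(1)})W_j+O_\F(\eps^2\zeta+\nu),\qquad \cK-\cZ^0=\cQ_0+O_\F(\eps^2\zeta+\nu).\label{eq:second}
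\end{gather}
Note that $\eps^2\zeta+\nu\le\rho$.

\subsection*{Step 1: Upper Bound of the Tangent Terms}

Insert \eqref{eq:second} into the first group of \eqref{eq:dec}. The remainders contribute $O(\rho s_\cA)$. By Lemma~\ref{lem:poly}(b), the terms $\cQ_0$ and $Q_j$ contribute $O(\tau\eps\sqrt L\,s_\cA)$. For the remaining term, fix $j$ and let $\cB=\Mat_j^{-1}(A_j^jW_jW_j^\top)$. Then
\begin{equation}\label{eq:memory}
\langle\Lambda_j(E^{(1)})W_j,A_j^jW_j\rangle=\sum_{k\ne j}\langle E_k^{(1)},Z_k^{jk}B_k^\top\rangle .
\end{equation}
The fixed matrix $B_k$ has $r_k$ rows, so Lemma~\ref{lem:net}(a) gives $\|Z_k^{jk}B_k^\top\|_\F\lesssim\eta\|\cB\|_\F\le\eta s_\cA$. By \eqref{eq:first}, the sum \eqref{eq:memory} is $O(\rho s_\cA)$. Hence the first group is $O((\tau\eps\sqrt L+\rho)s_\cA)$.

\subsection*{Step 2: Upper Bound of the Product Terms}

Put $\mu=\tau(rL+\eps^2rm)^{1/2}$. Let $\Pi_j$ project onto the column space of $U_{j\perp}^\top A_j$. It has rank at most $R$, and $\cA^S\times_j\Pi_j=\cA^S$ for $j\in S$. Lemma~\ref{lem:poly}(b) gives $\|\Pi_jQ_j\|_\F\lesssim\tau\eps\sqrt{RrL}$. By \eqref{eq:good} and \eqref{eq:first}, $\|\Lambda_j(E^{(1)})W_j\|_\F\lesssim\zeta\rho/\eta\le\tau\sqrt r$. Using \eqref{eq:second} if $RL\le p$, and \eqref{eq:first} otherwise, we get the first of the bounds
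\begin{equation}\label{eq:mu}
\|\Pi_jE_j\Sigma_j\|_\F\lesssim\mu,\qquad
\|\cA^S\times_{j\in J}H_j^{*\top}\|_\F\lesssim(\mu/\lambda)^{|J|}\|\cA^S\|_\F\quad(J\subseteq S).
\end{equation}
The second follows from Lemma~\ref{lem:poly}(c).

\subsubsection*{Step 2.1: One slope}
Decompose
\[
\langle H_jK_j,A_j^j\rangle=\langle H_j^*Z_j^0,A_j^j\rangle+\langle\Pi_jE_j,A_j^j(Z_j^0)^\top\rangle+\langle K_j-Z_j^0,H_j^\top A_j^j\rangle .
\]
The first term is $O(a\mu^2/\lambda)$ by Lemma~\ref{lem:poly}(b). So is the second, by \eqref{eq:mu} and the bound $\|A_j^j(Z_j^0)^\top\|_\F\lesssim a\tau\sqrt{rL}$ from Lemma~\ref{lem:poly}(a). For the third, \eqref{eq:mu} gives $\|H_j^\top A_j^j\|_\F\lesssim a\mu/\lambda$, while \eqref{eq:second} and Lemma~\ref{lem:poly}(b) give
\[
\|\cK-\cZ^0\|_\F^2\lesssim r^3\tau^2\eps^2L+\tau^2\lesssim\tau^2r^{3/2}L .
\]
Here we used $\eps^2r^{3/2}\lesssim\eps^2\sqrt{pr}\le\rho/\tau\le1$. Altogether,
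$|\langle H_jK_j,A_j^j\rangle|\lesssim a(\mu^2+\tau^2r^{3/2}L)/\lambda\lesssim\Omega_\perp$.

\subsubsection*{Step 2.2: Two or three slopes}
Expanding $H_j=H_j^*+E_j$ gives
\[
\langle(\cG+\cK)\times_{j\in S}H_j,\cA^S\rangle=\sum_{J\subseteq S}\big\langle(\cG+\cK)\times_{j\in S\setminus J}\Pi_jE_j,\ \cA^S\times_{j\in J}H_j^{*\top}\big\rangle .
\]
We claim that each summand is $O(\lambda(\mu/\lambda)^{|S|}\|\cA^S\|_\F)$.

If $J\ne S$, pick $k\in S\setminus J$. Since $\|\Sigma_k^{-1}(G_k+K_k)\|\lesssim1$, we have $\|(\cG+\cK)\times_k\Pi_kE_k\|_\F\lesssim\mu$. By \eqref{eq:mu}, every other mode in $S$ contributes a factor $O(\mu/\lambda)$.

If $J=S$, the part containing $\cK$ is bounded by \eqref{eq:mu} and $\|\cK\|_\F\lesssim\lambda$. The part containing $\cG$ is a fixed linear functional of $\bigotimes_{j\in S}N_j$, of norm at most
\[
\|\cG\times_{j\in S}\Sigma_j^{-1}\|_\F\,\|\cA^S\|_\F\le\sqrt r\,\lambda^{1-|S|}\|\cA^S\|_\F .
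\]
The second bound of Lemma~\ref{lem:poly}(c) now proves the claim.

Since $\|\cA^S\|_\F\le a$ when $|S|=2$, the total is $O(a\mu^2/\lambda+\|\cA\|_\F\,\mu^3/\lambda^2)=O(\Omega_\perp)$. This proves Proposition~\ref{prop}.\qed

\subsection*{Step 3: Analysis of the Asymptotically Normal Term}

The Berry--Esseen theorem states that a sum of independent centered variables $\chi_i$ of total variance $1$ is within Kolmogorov distance $O(\sum_i\E|\chi_i|^3)$ of $\mathcal N(0,1)$. Changing a random variable by at most $t$, outside an event of probability $\pi$, increases this distance by at most $t+\pi$. It therefore remains to check the hypotheses of Proposition~\ref{prop} and to bound the third moments for $\langle\cZ,\PT\cA\rangle/(\tau s_\cA)$.

\subsubsection*{Step 3.1: Tensor regression}
With $\cF=\cT-\hT^{\rm init}$, the debiased tensor is $\cY=\cT+\cZ+\cZ'$, where
\[
\cZ=\frac1{n\sigma^2}\sum_i\xi_i\cX_i,\qquad\cZ'=\frac1{n\sigma^2}\sum_i\langle\cF,\cX_i\rangle\cX_i-\cF .
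\]
By Bernstein's inequality and $n\ge p$, w.h.p.\ $\sum_i\xi_i^2\le2n\sigma_\xi^2$. Conditionally on any such $\xi$, the entries of $\cZ$ are i.i.d.\ and centered, with $\psi_2$-norm $\lesssim\tau$. The Tucker ranks of $\cF$ are at most $2r$. So Lemma~\ref{lem:net}(c) shows that, w.h.p., $\|\cZ'\|_{[r]}\le\nu:=C'\Delta\zeta$ unless $\cE_\Delta$ occurs.

Take $h=\max\{c_0,1/c_1\}\eta$. Then $\eps\le h\le c_*r^{-1/2}$, because $\lambda\ge c_1$ and $n\ge Cpr$. Also $\rho/\tau\asymp(\Delta+\tau^2p/\lambda)\sqrt{pr}$. If $\rho>\tau$ the theorem is trivial, and otherwise Proposition~\ref{prop} applies conditionally on $\xi$. Unconditionally, $\langle\cZ,\PT\cA\rangle/(\tau s_\cA)$ is the sum of the i.i.d.\ variables
\[
\chi_i=\frac{\xi_i\langle\cX_i,\PT\cA\rangle}{\sqrt n\,\sigma_\xi\sigma s_\cA},\qquad \E\chi_i=0,\quad\E\chi_i^2=n^{-1},\quad\E|\chi_i|^3\lesssim n^{-3/2}.
\]
This proves Theorem~\ref{thm:reg}.\qed

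\subsubsection*{Step 3.2: Tensor PCA}
Take $\cZ'=0$, $\nu=0$ and $h=\max\{c_0,1\}\eps$, so that $\rho/\tau\asymp\eps^2\sqrt{pr}$. We may assume that this is below a small constant, since otherwise the theorem is trivial. Then $h^2r\lesssim\eps^2\sqrt{pr}$ is small too, and Proposition~\ref{prop} applies. The linear term is a weighted sum of the entries of $\cZ$. Its absolute third moments add up to
$\E|\cZ_{111}|^3\sum_\omega|(\PT\cA)_\omega|^3/(\sigma s_\cA)^3\le\Psi$.
This proves Theorem~\ref{thm:pca}.\qed

\section{Preliminary Upper Bounds}\label{app:det}

This section is deterministic. We assume \eqref{eq:good}, that $\|\cZ'\|_{[r]}\le\nu\le\tau$, and that $\eps$ is below a small constant. In particular $\|Z_j^0\|,\|Z_j^j\|\lesssim\eta$.

The symbol $O_r(x)$ denotes a matrix with $\|\cdot\|_{[r]}\lesssim x$. This norm is the $\ell_2$-norm of the top $r$ singular values. Hence $\|F\|\le\|F\|_{[r]}\le\sqrt r\|F\|$ and $\|BFB'\|_{[r]}\le\|B\|\|F\|_{[r]}\|B'\|$, and $\|F\|_{[r]}=\|F\|_\F$ when $F$ has at most $r$ columns. If $V$ and $V'$ have at most $r$ columns, the definitions give
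\begin{equation}\label{eq:restr}
\|F_j(V\otimes V')\|_{[r]}\le\|\cF\|_{[r]}\|V\|\|V'\| .
\end{equation}

\begin{lemma}[One power iteration]\label{lem:update}
Suppose that the current subspaces have slopes $\tH_k$ with $\|\tH_k\|\le t$, where $\eps\le t\le r^{-1/2}$. Then the updated subspaces have slopes $H_j$ with $\|H_j\|\lesssim\eps$, and
\begin{align}
(H_j-H_j^*)\Sigma_j&=O_\F(t\zeta+\nu),\label{eq:u1}\\
(H_j-H_j^*)\Sigma_j&=Q_j+\Lambda_j(\tH-H^*)W_j+O_\F(t^2\zeta+\nu).\label{eq:u2}
\end{align}
\end{lemma}

\begin{proof}
Fix $j$, and drop it from $H_j,H_j^*,D_j^*,\Sigma_j,W_j$. Let $V_k=U_k+U_{k\perp}\tH_k$, $V=V_{j+2}\otimes V_{j+1}$ and $\Gamma=V^\top V$. Then $I\preceq\Gamma\preceq4I$ and $\|\Gamma^{-1}-I\|\le3t^2$. With $M=Y_jV$, the updated subspace is the top left singular space of $M\Gamma^{-1/2}$. Let $P$ be its projector. Since $T_jV=U_jG_j$, expanding $V$ and using \eqref{eq:restr} gives
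\begin{equation}\label{eq:M}
\begin{aligned}
M_0&:=U_j^\top M=G_j+Z_j^0+O_r(t\zeta+\nu),\\
M_1&:=U_{j\perp}^\top M=Z_j^j+\Lambda_j(\tH)+O_r(t^2\zeta+\nu),\qquad\Lambda_j(\tH)=O_r(t\zeta).
\end{aligned}
\end{equation}

\emph{A priori bounds.} As $t\zeta+\nu\le2\eta$, we have $\|M_0-G_j\|+\|M_1\|\lesssim\eta$, so $\sigma_{r_j}(M_0)\ge\lambda/2$. The matrix $U_jM_0$ has rank $r_j$, so the Eckart--Young theorem gives $\|(I-P)M\|\le2\|M_1\|$. Thus $\|(I-P)U_jM_0\|\lesssim\eta$ and $\|(I-P)U_j\|\lesssim\eps$. Hence the slope $H$ exists and $\|H\|\lesssim\eps$. The matrix $U_{j\perp}^\top-HU_j^\top$ annihilates the range of $P$. Therefore
\[
D:=M_1-HM_0=(U_{j\perp}^\top-HU_j^\top)(I-P)M\quad\text{satisfies}\quad\|D\|\lesssim\eta .
\]

\emph{The exact equation.} The range of $P$ is invariant under $M\Gamma^{-1}M^\top$. Multiplying this matrix by $U_{j\perp}^\top-HU_j^\top$ on the left and by $U_j+U_{j\perp}H$ on the right gives
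\begin{equation}\label{eq:riccati}
D\,\Gamma^{-1}(M_0^\top+M_1^\top H)=0 .
\end{equation}
By \eqref{eq:M} and $M_1^\top H=O_r(\eps\zeta)$,
\[
(M_0^\top+M_1^\top H)\Sigma^{-1}=W+(Z_j^0)^\top\Sigma^{-1}+O_r\big((t\zeta+\nu)/\lambda\big),
\]
and this matrix has spectral norm $O(1)$. Also $D(\Gamma^{-1}-I)=O_r(t^2\zeta)$. So \eqref{eq:riccati} yields
$DW=-D(Z_j^0)^\top\Sigma^{-1}+O_r(t^2\zeta+\nu)$.
Computing $DW=M_1W-HM_0W$ from \eqref{eq:M} and rearranging, we get
\begin{equation}\label{eq:key}
(H-H^*)\Sigma=\Lambda_j(\tH)W+D(Z_j^0)^\top\Sigma^{-1}-HZ_j^0W+O_r(t^2\zeta+\nu).
\end{equation}

\emph{Conclusion.} Each of the three explicit terms on the right is $O_r(t\zeta)$, which proves \eqref{eq:u1}. From \eqref{eq:M} and \eqref{eq:u1},
\[
D=Z_j^j-H\Sigma W^\top+O_r(t\zeta+\nu)=D^*+O_r(t\zeta+\nu).
\]
Replacing $D$ and $H$ by $D^*$ and $H^*$ on the right of \eqref{eq:key} therefore costs $O_r(\eps(t\zeta+\nu))$. By \eqref{eq:Q}, this proves \eqref{eq:u2}.
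\end{proof}

\begin{lemma}[The projected core]\label{lem:core}
Suppose that the final slopes satisfy $\|H_j\|\lesssim\eps$ and $\|E_j\Sigma_j\|_\F\lesssim\eps\zeta+\nu$. Then $\|\cK\|_\F\lesssim\zeta$ and $\cK=\cZ^0+\cQ_0+O_\F(\eps^2\zeta+\nu)$.
\end{lemma}

\begin{proof}
The normal equations of the orthogonal projection $\cY\mapsto\hT$ are
\begin{equation}\label{eq:normal}
(\cG+\cK)\times_{j=1}^3(I+H_j^\top H_j)=\cY\times_{j=1}^3(U_j+U_{j\perp}H_j)^\top .
\end{equation}
The right side equals $\cG+\cZ^0+\sum_j\cZ^j\times_jH_j^\top+O_\F(\eps^2\zeta+\nu)$. Since $\|\cG\times_jH_j\|_\F=\|N_j+E_j\Sigma_j\|_\F\lesssim\zeta$, the left side equals $\cG+\cK+\sum_j\cG\times_jH_j^\top H_j+O_\F(\eps^3\zeta+\eps^2\|\cK\|_\F)$. The difference of the $j$th summands has mode-$j$ matricization
\begin{equation}\label{eq:cancel}
H_j^\top(Z_j^j-H_jG_j)=H_j^\top(D_j^*-E_j\Sigma_jW_j^\top)=H_j^{*\top}D_j^*+O_\F(\eps^2\zeta+\nu).
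\end{equation}
Hence $\cK=\cZ^0+\cQ_0+O_\F(\eps^2\zeta+\nu+\eps^2\|\cK\|_\F)$. As $\|\cZ^0\|_\F\lesssim\zeta$ and $\|\cQ_0\|_\F\lesssim\eps\zeta$, this gives first $\|\cK\|_\F\lesssim\zeta$ and then the expansion.
\end{proof}

\section{Concentration Inequalities}\label{app:conc}

Let $\cZ$ be as in Proposition~\ref{prop}, let $z=\vect(\cZ)$, and write $\|X\|_q=(\E|X|^q)^{1/q}$. Besides the inequalities of Hoeffding and Bernstein \cite[Chapter 2]{Ver}, we use two general bounds. For $q\ge2$, a fixed matrix $M$ and a polynomial $f$ of degree at most $3$,
\begin{align}
\|z^\top Mz-\E z^\top Mz\|_q&\lesssim\tau^2\big(\sqrt q\,\|M\|_\F+q\|M\|\big),\label{eq:HW}\\
\|f(z)-\E f(z)\|_q&\lesssim\sum_{k=1}^3(\tau\sqrt q)^k\,\|\E\nabla^kf(z)\|_\F.\label{eq:AW}
\end{align}
The first is the Hanson--Wright inequality \cite{RV} in moment form. The second is \cite[Theorem 1.4]{AW}, with each partition norm bounded by the Frobenius norm.

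\begin{lemma}[Uniform bounds]\label{lem:net}
Each of the following holds w.h.p.
\begin{itemize}
\item[(a)] $\|Z_jP\|\lesssim\eta$, for a fixed orthogonal projector $P$ of rank at most $r^2$.
\item[(b)] $\|\cZ\|_{[r]}\lesssim\zeta$.
\item[(c)] Under Assumption~\ref{as:design} with $n\ge pr$, for all $\cB,\cB'$ with Tucker ranks at most $2r$,
\[
\Big|\frac1{n\sigma^2}\sum_i\langle\cB,\cX_i\rangle\langle\cB',\cX_i\rangle-\langle\cB,\cB'\rangle\Big|\lesssim\sqrt{pr/n}\,\|\cB\|_\F\|\cB'\|_\F .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Consider a $k$-linear form on normed spaces of total dimension $N$. Take a $1/(2k)$-net of each unit ball, with at most $(1+4k)^N$ points in the product. Changing one argument at a time shows that the supremum of the form over the unit balls is at most twice its largest absolute value on this product.

For (a), apply this to $u^\top Z_jv$ with $v$ in the range of $P$, so that $k=2$ and $N\lesssim p$. For (b) and (c), parametrize low-rank tensors as $\cC\times_1V_1\times_2V_2\times_3V_3$ with $\|\cC\|_\F\le1$ and $\|V_j\|\le1$. Then $k=4$ and $k=8$ respectively, and $N\lesssim r^3+pr\lesssim pr$. At a fixed point of the net, the tail at level $x$ is at most $2e^{-c'x^2/\tau^2}$ in (a) and (b), by Hoeffding's inequality. It is at most $2e^{-c'n\min(x^2,x)}$ in (c), by Bernstein's inequality. A union bound finishes the proof.
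\end{proof}

\begin{lemma}[Bounds in fixed directions]\label{lem:poly}
Let $\mathsf M$ be a fixed linear map, and let $B$ and $\cB$ be fixed arrays of the appropriate sizes. Each of the following holds w.h.p.
\begin{itemize}
\item[(a)] $\|\mathsf M\cZ\|_\F\lesssim\tau\sqrt L\,\|\mathsf M\|_\F$.
\item[(b)] $\|\mathsf MQ\|_\F\lesssim\tau\eps\sqrt L\,\|\mathsf M\|_\F$ for $Q\in\{\cQ_0,Q_1,Q_2,Q_3\}$, and $|\langle H_j^*Z_j^0,B\rangle|\lesssim\tau^2rL\|B\|_\F/\lambda$.
\item[(c)] For nonempty $J\subseteq\{1,2,3\}$ and $N_J=\bigotimes_{j\in J}N_j$,
\[
\|\cB\times_{j\in J}N_j^\top\|_\F\lesssim(\tau\sqrt{rL})^{|J|}\|\cB\|_\F,\qquad
|\langle N_J,B\rangle|\lesssim r^{-1/2}(\tau\sqrt{rL})^{|J|}\|B\|_\F .
\]
\end{itemize}
\end{lemma}

\begin{proof}
For a random array $X$, let $w(X)=\sup_{\|B\|_\F\le1}\|\langle X,B\rangle\|_L$. Minkowski's inequality, applied to the sum of the squared coordinates of $\mathsf MX$, gives $\big\|\,\|\mathsf MX\|_\F\big\|_L\le w(X)\|\mathsf M\|_\F$. By Markov's inequality,
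\begin{equation}\label{eq:weak}
\|\mathsf MX\|_\F\le e^c\,w(X)\|\mathsf M\|_\F\quad\text{with probability at least }1-p^{-c}.
\end{equation}
Since $w(\cZ)\lesssim\tau\sqrt L$, part (a) follows.

For the other parts, observe that the entries of $\cZ^0$, of the $N_j$, of the $Z_j^jW_{j\perp}$ and of the $\cZ^{jk}$ are distinct coordinates of $z$ in one fixed orthonormal basis. They are therefore uncorrelated.

(b) Let $F$ and $F'$ be matrices with $\ell$ rows whose entries, taken together, are distinct coordinates of $z$ in a fixed orthonormal basis. That is, $\vect F=Oz$ and $\vect F'=O'z$, where the rows of $O$ and $O'$ together are orthonormal. For $\|\Theta\|\le1$ and $\|B\|_\F\le1$, the quadratic form $\langle F^\top\Theta F',B\rangle$ has matrix $O^\top(B\otimes\Theta)O'$. This matrix has trace zero, Frobenius norm at most $\sqrt\ell$ and spectral norm at most $1$. By \eqref{eq:HW},
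\begin{equation}\label{eq:prod}
w(F^\top\Theta F')\lesssim\tau^2(\sqrt{\ell L}+L).
\end{equation}
Up to reshaping and fixed contractions, the summands in \eqref{eq:Q} are
\[
\Sigma_k^{-1}N_k^\top Z_k^{jk},\qquad Z_j^j(I-W_jW_j^\top)(Z_j^0)^\top\Sigma_j^{-1},\qquad N_j\Sigma_j^{-1}Z_j^0,\qquad\Sigma_j^{-1}N_j^\top(Z_j^jW_{j\perp}).
\]
Each is $1/\lambda$ times a fixed contraction of such a product, with $\ell$ at most $p$, $r^2$, $r$ and $p$ respectively. So $w(Q)\lesssim\tau^2\sqrt{pL}/\lambda=\tau\eps\sqrt L$. The third product is $H_j^*Z_j^0$, for which \eqref{eq:prod} gives $w\lesssim\tau^2rL/\lambda$. Now apply \eqref{eq:weak}.

(c) For $\|B\|_\F\le1$, the polynomial $f(z)=\langle N_J,B\rangle$ has degree $|J|$, and $\|\nabla^{|J|}f\|_\F\le6$. Its derivatives of orders $1,\dots,|J|-1$ have mean zero, because the $N_j$ are centered and mutually uncorrelated. By \eqref{eq:AW}, $w(N_J-\E N_J)\lesssim(\tau\sqrt L)^{|J|}$.

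The mean $\E N_J$ vanishes unless $|J|=3$. In that case use $N_j=U_{j\perp}^\top Z_j\overline W_j$. Row $i$ of $Z_1\overline W_1$, row $k$ of $Z_2\overline W_2$ and row $l$ of $Z_3\overline W_3$ have only the variable $\cZ_{ikl}$ common to all three. Their tensor product thus has mean $(\E\cZ_{111}^3)\,\alpha_{kl}\otimes\beta_{li}\otimes\gamma_{ik}$, where $\alpha,\beta,\gamma$ denote the rows of $\overline W_1,\overline W_2,\overline W_3$. These rows have norm at most $1$, so
\[
\|\E N_J\|_\F^2\lesssim\tau^6\sum_{i,k,l}\|\alpha_{kl}\|^2\|\beta_{li}\|^2\le\tau^6\|\overline W_1\|_\F^2\|\overline W_2\|_\F^2\le\tau^6r^2 .
\]
For every $J$, \eqref{eq:weak} therefore gives, w.h.p.,
\[
\|\mathsf MN_J\|_\F\lesssim(\tau\sqrt L)^{|J|}\|\mathsf M\|_\F+\tau^{|J|}r^{(|J|-1)/2}\|\mathsf M\| .
\]
The map $N_J\mapsto\cB\times_{j\in J}N_j^\top$ is the Kronecker product of a flattening of $\cB$ with an identity matrix of size at most $r^{|J|}$. So $\|\mathsf M\|_\F\le r^{|J|/2}\|\cB\|_\F$ and $\|\mathsf M\|\le\|\cB\|_\F$, which gives the first bound. Taking $\mathsf M=\langle\,\cdot\,,B\rangle$ gives the second.
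\end{proof}

\section{A Specific Example: the Lower Bound on $\Delta$ Is Needed}\label{app:ex}

Take standard Gaussian design and noise, and let $p_1=p_2=p_3=p$ tend to infinity through fourth powers. For unit vectors $u_1,u_2,u_3$ and $v\perp u_1$, set
\[
\cT=\lambda\,u_1\otimes u_2\otimes u_3,\qquad\cA=v\otimes u_2\otimes u_3,\qquad\lambda=p^{1/4},\qquad n=p^{5/4}.
\]
Then $s_\cA=1$, $\tau=p^{-5/8}$, $\eta=\zeta=p^{-1/8}$, $\eps=p^{-3/8}$ and $\tau^2p/\lambda=p^{-1/2}$. Let $\hT^{\rm init}=\cT$, and let the initial subspaces be spanned by $u_1+\eta v$, $u_2$ and $u_3$. The hypotheses stated in \cite[Theorem 3.1]{XCH} hold with $c_0=1$ and any $\Delta=o(p^{-1/2})$, and every term of the bound stated there tends to zero.

Appendix~\ref{app:main} applies with $h=\eta$, $\nu=0$ and $\rho=\tau$. It shows that all contributions to \eqref{eq:dec}, except \eqref{eq:memory} with $j=1$, add up to $O(\tau\eps\sqrt L+\eps^2\zeta+\Omega_\perp)=o(\tau)$. The exceptional term is $\langle E_2^{(1)},g_2\rangle+\langle E_3^{(1)},g_3\rangle$, where $g_k=\cZ^{1k}\times_1(U_{1\perp}^\top v)^\top$ has law $\mathcal N(0,\tau^2I_{p-1})$. In particular $\|g_k\|=(1+o_{\Prob}(1))\eta$.

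For the initial slopes, $\Lambda_k(\tH)=\eta g_k$ when $k=2,3$. Since $W_k=1$ and $D_k^*=0$, equation \eqref{eq:u2} gives
$\lambda E_k^{(1)}=\eta g_k+O_\F(\eps\eta+\eta^3)$,
and the remainder is $o(\eta^2)$. The exceptional term thus equals $(2+o_{\Prob}(1))\eta^3/\lambda=(2+o_{\Prob}(1))\tau$. Hence
\[
\frac{\langle\hT-\cT,\cA\rangle}{\tau s_\cA}\ \xrightarrow{\ d\ }\ \mathcal N(2,1),
\]
and $d(\hT)$ does not tend to zero. The term $(\tau^2p/\lambda)\sqrt{pr}$ of Theorem~\ref{thm:reg}, which equals $1$ here, cannot be removed.

\end{document}
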